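# Counting Spurious Local Minimizers of Stochastic Mathematical Programs with Equilibrium Constraints under Sample Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract** We study sample average approximation (SAA) of stochastic mathematical programs whose equilibrium constraint involves a linear recourse function. We assume bounded smooth data, additive noise with densities, a constraint qualification and nondegeneracy conditions. The true problem is then smooth, but its SAA can have many spurious local minimizers. With $N$ samples and $n$ upper level variables, we prove that the expected number of sharp local minimizers in a region, divided by $N^n$, converges to the integral of an explicit density on the true feasible manifold. Under an additional decorrelation condition, the normalized count itself converges in $L^1$. We characterize the support of the density by stationarity under a reweighting of the kinks of the recourse function. The support can be the whole feasible manifold even when the true reduced problem is a strictly convex quadratic program. For the complementarity reformulation of simple recourse, we show under the same conditions that nondegenerate C-stationary vertices, when their density is nonzero, have asymptotically binomial indices. Only a proportion $2^{-n}$ of them are M-stationary.

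**Keywords** SMPEC · Sample average approximation · Spurious local minimizer · Kac–Rice formula · M-stationary point · C-stationary point

**Mathematics Subject Classifications (2020)** 90C15 · 90C33 · 90C31 · 60F05 · 60D05

## 1 Introduction

The subject of this paper is the stochastic mathematical program with equilibrium constraints (SMPEC)

$$\begin{aligned}&\min_{z=(x,y)\in Z}\ \mathbb E[f(z,\xi)]\\ &\ \text{s.t. }\ 0\in\mathbb E\big[F(z,\xi)+B(z,\xi)\,\partial Q(c(z,\xi))\big].\end{aligned}\tag{1}$$

Here $Z\subset\mathbb R^n\times\mathbb R^m$ is open and bounded, $n,m\ge1$, and $d:=n+m$. The functions $f,F,B,c$ are smooth in $z$, with values in $\mathbb R$, $\mathbb R^m$, $\mathbb R^{m\times q}$ and $\mathbb R^q$. The function $Q(c):=\max_{\lambda\in\Lambda}c^T\lambda$ is the support function of a polytope $\Lambda\subset\mathbb R^q$ with more than one point. We think of $Z$ as a region in which any further constraints on $x$ and $y$ are inactive.

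By duality, $Q$ is the optimal value of a linear program with fixed recourse. Thus, with $B=\nabla_yc^T$ and $F$ a gradient in $y$, the constraint in (1) is the optimality condition of a follower who solves a two-stage stochastic program. The case $\Lambda=[0,1]^q$ is simple recourse, as in newsvendor models. We require neither a potential nor monotonicity, so games among several followers are included.

Given an independent and identically distributed (iid) sample $\xi^1,\dots,\xi^N$, write $F_k(z):=F(z,\xi^k)$, and similarly $B_k$ and $c_k$. The sample average approximation (SAA) of (1) is

$$\begin{aligned}&\min_{z\in Z}\ f_N(z):=\frac1N\sum_{k=1}^Nf(z,\xi^k)\\ &\ \text{s.t. }\ 0\in\frac1N\sum_{k=1}^N\big[F_k(z)+B_k(z)\,\partial Q(c_k(z))\big].\end{aligned}\tag{2}$$

We call (1) the *true* problem. Problem (2) is nonconvex and is usually solved only locally, so one needs to know what its local solutions say about (1).

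When the mapping under the expectation is single-valued and smooth, the answer is reassuring. Xu and Ye [19] showed that, under a constraint qualification, cluster points of M- and C-stationary points of the SAA problem are stationary for the true problem with probability one (w.p.1). See [3, 14] for related results. For set-valued integrands, the stability of the equilibria themselves is studied in [5, 10], and optimality conditions for the true problem are derived in [11]. These results do not determine the behavior of the local minimizers of (2).

Nonsmoothness is known to cause difficulties in unconstrained problems. Tian and Royset [16] constructed Lipschitz objectives for which SAA stationary points are inconsistent. They also proved that this cannot happen for definable, in particular semialgebraic, integrands with integrable Lipschitz moduli [17]. For sample quantiles, the pathwise derivative is an inconsistent sensitivity estimator [7], and Knight [9] found the limit law of the observations interpolated by a regression quantile.

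The closest work we know is that of Wang, Díaz and Jiang [18] on robust phase retrieval in dimension $d\ge4$. They use the Kac–Rice formula, a local limit theorem and a second moment argument, as we do. They obtain a lower bound of order $N^{d/2-1}$ on the expected number of spurious sharp minimizers, and existence with probability bounded away from zero. The minimizers they construct converge to stationary points of the true problem.

We show that an equilibrium constraint causes a much stronger failure, even for polynomial data, and we determine its exact size. Our standing assumptions are bounded smooth data with additive noise having densities (Assumption 3.1), and a constraint qualification with nondegeneracy conditions (Assumption 3.6). Laws of large numbers also require a decorrelation condition (Assumption 3.7). Under these assumptions the contributions are as follows.

- We prove that the number of sharp local minimizers of (2) in a region $U$ is $N^n\big(\int_U\rho\,d\sigma+o(1)\big)$ in $L^1$. Here $\rho$ is an explicit density on the true feasible manifold (Theorem 4.2). The result follows from a law of large numbers for all vertices of the SAA feasible set (Theorem 4.1).
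- We identify where $\rho$ is positive. Up to a null set, this happens exactly at the points that become stationary, subject to a rank condition, when the kinks of the recourse function are given arbitrary positive weights (Theorem 4.3). W.p.1 all such points are cluster points of sharp local minimizers of (2). In a pricing example, every feasible point has this property.
- For simple recourse, we count the stationary vertices of the complementarity reformulation. Nondegenerate C-stationary vertices of index $i$ are asymptotically $\binom ni$ times as numerous as those that are M-stationary (Theorem 5.1).

The dimensions are fixed throughout. We count sharp minimizers only, so our formula is a lower bound for the number of all local minimizers.

Section 2 collects preliminaries. Section 3 gives optimality conditions for (1) and (2). The limit theorems are in Section 4, and Section 5 treats the complementarity reformulation. Two proofs are deferred to the Appendix.

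## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal H^k$ for Hausdorff measure, and $\varphi_\Sigma$ for the centered Gaussian density with covariance $\Sigma$. The letter $C$ denotes positive constants that do not depend on $N$ and may change from line to line.

A feasible point $z$ of (2) is a *sharp local minimizer* if, for some $\kappa>0$,
$$f_N(z')\ge f_N(z)+\kappa\|z'-z\|$$
for all feasible $z'$ near $z$. If $f,F,c$ are affine in $z$ and $B$ does not depend on $z$, every strict local minimizer is sharp.

### 2.1 The Recourse Function

The set $\partial Q(c)$ is the face of $\Lambda$ on which $c^T\lambda$ is maximal. For a face $E$, let $\Pi_E$ be the orthogonal projection onto its direction space. The cone $W_E:=\{c:\partial Q(c)=E\}$ is relatively open in $\ker\Pi_E$.

Orient each edge as $e=[v_e,v_e+\tau_e]$, and let $\mathcal W:=\bigcup_e\tau_e^\perp$. Off $\mathcal W$, the set $\partial Q(c)$ is a locally constant singleton $\{\lambda(c)\}$. On the open set $O_e:=\{c:\partial Q(c)\subset e\}$,
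$$\partial Q(c)=v_e+\Theta(\tau_e^Tc)\,\tau_e,$$
where $\Theta(t)$ is $\{0\}$, $[0,1]$ or $\{1\}$ according as $t<0$, $t=0$ or $t>0$. Thus $\lambda(\cdot)$ jumps by $\tau_e$ across $W_e$, and its distributional derivative is
$$\sum_e\|\tau_e\|^{-1}\tau_e\tau_e^T\,\mathcal H^{q-1}|_{W_e}.\tag{3}$$

### 2.2 Local Limit Theorems

**Lemma 2.1** *Let $\pi_N$ be the density of the sum of $N$ iid copies of a bounded centered vector in $\mathbb R^m$ with bounded density and covariance $\Sigma$. Then $N^{m/2}\pi_N(\sqrt Ns)\to\varphi_\Sigma(s)$ uniformly in $s$, and for $N\ge2$*
$$\pi_N(s)\le CN^{-m/2}e^{-\|s\|^2/(CN)}.$$

*Proof* The limit is the classical local limit theorem for densities [2, Theorem 19.1]. For the bound, split the sum into two halves. If the sum equals $s$, one half has norm at least $\|s\|/2$. Apply Hoeffding's inequality to that half and the density bound $CN^{-m/2}$ to the other. □

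A random vector $V$ is *nonlattice* if $|\mathbb Ee^{it^TV}|<1$ for all $t\ne0$. Its covariance is then nonsingular. The next lemma is Stone's theorem [15] for triangular arrays. A proof is given in the Appendix.

**Lemma 2.2** *Let $V_N$ be uniformly bounded random vectors in $\mathbb R^l$ converging in distribution to a nonlattice vector with covariance $\Sigma$, and suppose $\sqrt N\,\mathbb EV_N\to v$. Let $S_N$ be a sum of $N-r$ iid copies of $V_N$, with $r$ fixed. Then, for every continuous compactly supported $\psi$,*
$$N^{l/2}\,\mathbb E\psi(S_N+s)\to\varphi_\Sigma(v)\int\psi,$$
*uniformly for $s$ in bounded sets.*

## 3 Optimality Conditions

### 3.1 The True Problem

**Assumption 3.1** *The random data are $\xi=(\omega,\varepsilon,\zeta)$, and the following hold.*

(a) *$F=F_0(z,\omega)+\zeta$ and $c=c_0(z,\omega)+\varepsilon$, while $f$ and $B$ depend only on $(z,\omega)$. The functions $f,B,F_0,c_0$ are measurable in $\omega$ and $C^\infty$ in $z$. They and their first two derivatives in $z$ are uniformly bounded.*

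(b) *$\zeta$ is bounded, centered, independent of $(\omega,\varepsilon)$, and has a bounded density.*

(c) *Given $\omega$, the vector $\varepsilon$ has a density $p(\cdot|\omega)$. These densities have a common Lipschitz constant and are supported in a common ball.*

For a two-stage follower, $\zeta$ is noise in the first stage cost and $\varepsilon$ is noise in the second stage right-hand side. By (c),
$$\mathbb P\{\operatorname{dist}(c(z,\xi),\mathcal W)\le t\mid\omega\}\le Ct.\tag{4}$$
Hence $\Gamma(z):=F(z,\xi)+B(z,\xi)\lambda(c(z,\xi))$ is defined almost surely. The feasible set of (1) is
$$M:=\{z\in Z:G(z)=0\},\qquad G(z):=\mathbb E\Gamma(z).$$
Put
$$g(z):=\nabla\mathbb E[f(z,\xi)],\qquad A(z):=\mathbb E\big[\nabla_z(F+B\lambda)|_{\lambda=\lambda(c(z,\xi))}\big].$$

When $c(z,\xi)$ crosses $W_e$, the mapping $\Gamma$ jumps by $b=B\tau_e$ across a hypersurface in $Z$ with normal $a=\nabla c_0^T\tau_e$. We call the pair $(a,b)$ a *kink*. The *kink measure* $\mu_z$ on $\mathbb R^d\times\mathbb R^m$ is defined by
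$$\int\psi\,d\mu_z:=\sum_e\frac1{\|\tau_e\|}\,\mathbb E\Big[\psi(\nabla c_0^T\tau_e,B\tau_e)\int_{W_e}p\big(s-c_0(z,\omega)\,|\,\omega\big)\,d\mathcal H^{q-1}(s)\Big].\tag{5}$$
These measures have uniformly bounded masses and supports, and they depend weakly continuously on $z$.

For $\boldsymbol\lambda=(\lambda^1,\dots,\lambda^N)$, let $A_N(z,\boldsymbol\lambda):=N^{-1}\sum_k\nabla_z(F_k(z)+B_k(z)\lambda^k)$.

**Proposition 3.2** *Under Assumption 3.1, $A$ is continuous, $G$ is continuously differentiable, and*
$$\nabla G(z)=A(z)+\int ba^T\,d\mu_z.\tag{6}$$
*W.p.1, $\nabla f_N(z)\to g(z)$ and $A_N(z,\boldsymbol\lambda)\to A(z)$, uniformly over $z$ in compact sets and over $\lambda^k\in\partial Q(c_k(z))$.*

*Proof* Given $\omega$, the mean of $\lambda(c)$ is $\int\lambda(s)p(s-c_0|\omega)\,ds$. By (3), this is a $C^1$ function of $c_0$ with derivative
$$\sum_e\|\tau_e\|^{-1}\tau_e\tau_e^T\int_{W_e}p(s-c_0|\omega)\,d\mathcal H^{q-1}(s).$$
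The chain rule and bounded convergence give the first assertions.

For the uniform limits, apply the strong law at the points $z_0$ of a finite grid of mesh $\gamma$. If $\|z-z_0\|\le\gamma$, then $\lambda^k=\lambda(c_k(z_0))$ unless $c_k(z_0)$ lies within $C\gamma$ of $\mathcal W$. By (4), the proportion of such indices $k$ is eventually at most $C\gamma$. The limiting error is therefore at most $C\gamma$. Let $\gamma\to0$. □

The no nonzero abnormal multiplier constraint qualification (NNAMCQ) of [19] says here that $\nabla G(z)$ is surjective for every $z\in M$. In that case $M$ is an $n$-dimensional $C^1$ manifold, which we equip with the measure
$$d\sigma:=\det(\nabla G\nabla G^T)^{-1/2}\,d\mathcal H^n.$$
Where $M$ is a graph over $x$, this is $dx/|\det\nabla_yG|$. A point $z\in M$ is *stationary* for (1) if, for some $\eta\in\mathbb R^m$,
$$g(z)+\Big(A(z)+\int ba^T\,d\mu_z\Big)^T\eta=0.\tag{7}$$

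### 3.2 The SAA Problem

A *lifted point* is a pair $(z,\boldsymbol\lambda)$ with $\lambda^k\in\partial Q(c_k(z))$ and $\sum_k(F_k(z)+B_k(z)\lambda^k)=0$. Its *pattern* consists of the faces $E_k'=\partial Q(c_k(z))$ and the smallest faces $E_k\subset E_k'$ containing $\lambda^k$. Scenario $k$ is *active* if $\dim E_k'\ge1$. Put
$$D:=\sum_k\dim E_k',\qquad j:=\sum_k\dim E_k.$$
Near a lifted point, the lifted points with the same pattern are exactly the solutions of
$$\sum_k\big(F_k(z)+B_k(z)\lambda^k\big)=0,\qquad \Pi_{E_k'}c_k(z)=0,\quad\lambda^k\in\operatorname{ri}E_k\quad(k\le N).\tag{8}$$
This is a system of $m+D$ equations in $d+j$ unknowns.

**Proposition 3.3** *Under Assumption 3.1, w.p.1 the Jacobian of (8) has full row rank at every solution, for every $N$ and every pattern.*

*Proof* The vector $(\sum_k\zeta^k,(\Pi_{E_k'}\varepsilon^k)_k)$ enters (8) additively, and it has a density given $\omega^1,\dots,\omega^N$. Apply Sard's theorem, as in [13]. □

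We work on this event from now on. Then $D-j\le n$ at every lifted point. A lifted point with $D-j=n$ is a *vertex*. At a vertex the Jacobian is invertible. Its $j$ columns belonging to $\boldsymbol\lambda$ vanish outside the first $m$ rows, so $j\le m$ and $D\le d$.

A vertex is *simple* if every active scenario has an edge as its face $E_k'$. A simple vertex has $n+j$ active scenarios $k_i$, with edges $e_i$ and $\lambda^{k_i}=v_{e_i}+\theta_i\tau_{e_i}$. We number them so that
$$\theta_i\in\{0,1\}\ \text{ for } i\in I:=\{1,\dots,n\},\qquad\theta_i\in(0,1)\ \text{ for }i\in J:=\{n+1,\dots,n+j\}.$$
The *mark* of a simple vertex is
$$w=\big(z,A,g,(a_i,b_i,\theta_i)_{i\le n+j}\big),$$
where $A=A_N(z,\boldsymbol\lambda)$, $g=\nabla f_N(z)$, and $(a_i,b_i)$ is the kink of scenario $k_i$. More generally, we call any tuple of this form a mark. Functions of marks are always taken to be invariant under permutations within $I$ and within $J$.

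With a mark we associate the square matrix of order $d+j$
$$K:=\begin{pmatrix}A&b_{n+1}\ \cdots\ b_{n+j}\\ a_1^T&0\\ \vdots&\vdots\\ a_{n+j}^T&0\end{pmatrix}.$$
Up to scaling, this is the Jacobian of (8). If $\det K\neq0$, there are unique multipliers $\eta$ and $\alpha_i$ with
$$g+A^T\eta+\sum_i\alpha_ia_i=0,\qquad b_i^T\eta=0\quad(i\in J).\tag{9}$$
Put $\beta_i:=b_i^T\eta$. Then
$$Au+\sum_i\dot\theta_ib_i=0\quad\Longrightarrow\quad g^Tu=\sum_i\big(\beta_i\dot\theta_i-\alpha_ia_i^Tu\big).\tag{10}$$

The case $j=m$ is special. There $\eta=0$, the numbers $\alpha_i$ are determined by $g+\sum\alpha_ia_i=0$, and
$$|\det K|=|\det(a_1,\dots,a_d)|\,|\det(b_i)_{i\in J}|.$$
Moreover, $\boldsymbol\lambda$ is not determined by $z$. The possible choices form the polytope $P_s$, where
$$P_s:=\Big\{\theta'\in[0,1]^d:\sum_i\theta_i'b_i=s\Big\},\qquad s=\sum_i\theta_ib_i.$$

**Definition 3.4** A mark is *regular* if:

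(R1) $\det K\ne0$, and any $m$ or fewer of the $b_i$ are linearly independent;

(R2) all $\alpha_i$ are nonzero and, if $j<m$, $\beta_i\ne0$ for all $i\in I$;

(R3) if $j=m$, every point of $P_s$ has at least $m$ coordinates in $(0,1)$.

A regular mark with $j<m$ is *minimizing* if $(1-2\theta_i)\alpha_i>0$ and $(1-2\theta_i)\beta_i>0$ for all $i\in I$. A regular mark with $j=m$ is *minimizing* if
$$(1-2\theta_i')\alpha_i>0\quad\text{whenever }\theta'\in P_s\text{ and }\theta_i'\in\{0,1\}.\tag{11}$$

Regular marks form an open set. For a regular mark with $j=m$, each extreme point of $P_s$ has exactly $m$ coordinates in $(0,1)$. The combinatorial type of $P_s$ is therefore locally constant. So is the property of being minimizing, for every $j$.

**Proposition 3.5** *Under Assumption 3.1, the following hold w.p.1.*

(i) *There is a vertex over every sharp local minimizer of (2).*

(ii) *Let $(z,\boldsymbol\lambda)$ be a simple vertex with a regular mark. Then $z$ is a sharp local minimizer if and only if the mark is minimizing. In that case, if $j<m$, there is no other vertex over $z$. If $j=m$, the vertices over $z$ are the extreme points of $P_s$, and all have regular minimizing marks.*

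*Proof* Part (i). Choose an extreme point $\boldsymbol\lambda$ of the polytope of multipliers at a sharp local minimizer $z$. If $D-j<n$, the solutions of (8) contain a smooth curve through $(z,\boldsymbol\lambda)$ with nonzero tangent $(u,\dot{\boldsymbol\lambda})$. We have $u\ne0$, since otherwise $\boldsymbol\lambda$ would not be extreme. The curve is feasible in both directions, which contradicts sharpness.

Part (ii). Put $t_i(z'):=\tau_{e_i}^Tc_{k_i}(z')$. Near $z$, the inactive multipliers are constant and the active ones satisfy $\theta_i'\in\Theta(t_i(z'))$. For $j=m$, the identification of vertices with extreme points follows from (R1) and (R3).

Since $K$ is invertible, the quantities $(\theta_i,t_i)_{i\in I}$ are local coordinates on the manifold defined by the equilibrium equation and $t_J=0$. We stay feasible if we move one $\theta_i$ into $(0,1)$, or move one $t_i$ to the side allowed by $\theta_i$. By (10), $f_N$ then changes at a rate that is a positive multiple of $(1-2\theta_i)\beta_i$ or of $(1-2\theta_i)\alpha_i$, respectively. This proves necessity for $j<m$. Applied at each extreme point of $P_s$, it proves necessity for $j=m$.

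Suppose the mark is minimizing and $j<m$. Any other multiplier $\theta'$ at $z$ satisfies $\sum(\theta_i'-\theta_i)b_i=0$. Multiplying by $\eta$ gives $\theta_I'=\theta_I$, and then $\theta'=\theta$.

Consequently, if feasible points $z^l\ne z$ tend to $z$, their multipliers $\theta^l$ tend to $\theta$. Let $(u,\dot\theta)$ be a cluster point of the normalized vectors $(z^l-z,(\theta^l-\theta)/N)$. It satisfies the equation in (10), $a_i^Tu=0$ for $i\in J$, and
$$(1-2\theta_i)\dot\theta_i\ge0\ge(1-2\theta_i)a_i^Tu\qquad(i\in I).$$
All terms on the right of (10) are nonnegative. They cannot all vanish, because $K$ is invertible. Thus $g^Tu>0$, which gives sharpness.

Finally, suppose the mark is minimizing and $j=m$. If $z'$ is feasible and near $z$, its multipliers are near $P_s$. Hence $t_i(z')<0$ is possible only if $P_s$ meets $\{\theta_i'=0\}$, and $t_i(z')>0$ only if it meets $\{\theta_i'=1\}$. By (11),
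$$f_N(z')-f_N(z)=\sum_i|\alpha_i|\,|t_i(z')|+o(\|z'-z\|).$$
The $a_i$ form a basis, so $z$ is sharp. □

We can now state the remaining assumptions.

**Assumption 3.6**

(a) *NNAMCQ holds on $M$.*

(b) *For every $z\in M$ and every proper subspace $L\subset\mathbb R^m$, we have $\mu_z\{b\in L\}=0$.*

(c) *For $\sigma$-almost every $z$ and each $j\le m$, condition (R2), with $A=A(z)$ and $g=g(z)$, holds for $\mu_z^{n+j}$-almost every tuple of kinks with $\det K\ne0$.*

**Assumption 3.7** *For $\sigma\otimes\sigma$-almost every pair $(z,z')$ with $\mu_z\ne0$ and $\mu_{z'}\neq0$:*

(a) *$\tau_e^Tc_0(z,\omega)\ne\tau_e^Tc_0(z',\omega)$ almost surely, for each edge $e$;*

(b) *$\Gamma(z)-\Gamma(z')$ is nonlattice.*

*Remark 3.8* Assumption 3.6(c) is generic. Under (R1), each quantity in (R2) is a nonzero linear function of $g$. By Fubini's theorem, (a) and (b) therefore imply (c) for the objective $f+v^Tz$, for almost every $v\in\mathbb R^d$.

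Assumptions 3.6(b) and 3.7 hold for a random technology matrix. Specifically, let $\omega=(\omega_1,T)$, where $T\in\mathbb R^{q\times m}$ has a density given $\omega_1$. Suppose that $F_0$, $c_0+Ty$ and $B+T^T$ depend only on $(z,\omega_1)$, and that $y\ne y'$ for almost every pair of points of $M$. Assumptions 3.6(b) and 3.7(a) are then immediate.

If $\mu_z\ne0$, then with positive probability $c(z,\xi)\in O_e$ for some edge $e$, while $\tau_e^Tc(z,\xi)$ and $\tau_e^Tc(z',\xi)$ have opposite signs. On this event $\lambda(c(z,\xi))\ne\lambda(c(z',\xi))$. So the law of $\Gamma(z)-\Gamma(z')$ has an absolutely continuous component, which gives Assumption 3.7(b).

## 4 Convergence Analysis

We first determine the asymptotic distribution of all vertices. For a function $h$ of marks, put
$$X_N(h):=N^{-n}\sum_{\text{simple vertices}}h(w).$$
Define a measure $\nu$ on marks by
$$\int h\,d\nu:=\int_M\sum_{j=0}^m\frac1{n!\,j!}\sum_{\theta_I\in\{0,1\}^n}\int\!\!\int_{(0,1)^j}h\,|\det K|\,d\theta_J\,d\mu_z^{n+j}\,d\sigma(z),\tag{12}$$
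where $A=A(z)$ and $g=g(z)$.

**Theorem 4.1** *Suppose that Assumption 3.1 and NNAMCQ hold. Let $h$ be bounded, Borel and $\nu$-almost everywhere continuous, and let $h$ vanish for $z$ outside a compact subset of $Z$.*

(i) *The expected number of nonsimple vertices over any compact set is $O(N^{n-1})$, and $\mathbb EX_N(h)\to\int h\,d\nu$.*

(ii) *If Assumption 3.7 also holds, then $X_N(h)\to\int h\,d\nu$ in $L^1$.*

*Proof* By approximation from above and below, we may take $h$ continuous and nonnegative. By a partition of unity, we may suppose that its support in $z$ either misses $M$ or lies in a small box $U$ around a point of $M$.

In the second case, after a permutation of coordinates, $M\cap U$ is a graph $y=y(x)$, the matrix $H(x):=\nabla_yG(x,y(x))$ is invertible, and
$$\|G(x,y)-G(x,y')\|\ge\|y-y'\|/C\quad\text{on }U.\tag{13}$$
Let $\Sigma(x)$ be the covariance of $\Gamma(x,y(x))$. The proof has four steps. The first proves (i).

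**Step 1: a Kac–Rice formula.** Fix the $r$ active scenarios and their faces, with $D-j=n$. For inactive $k$, put $\lambda^k=\lambda(c_k(z))$. Let
$$S^0:=\sum_k\big(F_0(z,\omega^k)+B_k(z)\lambda^k\big).$$
System (8) reads
$$\sum_k\zeta^k=-S^0,\qquad\Pi_{E_k'}\varepsilon^k=-\Pi_{E_k'}c_0(z,\omega^k).$$

Condition on all the $\omega^k$, on the inactive $\varepsilon^k$, and on the components of the active $\varepsilon^k$ in $\ker\Pi_{E_k'}$. Apply the area formula on each of the finitely many open sets of $z$ on which the inactive multipliers are constant. Then remove the conditioning. This is the usual derivation of a Kac–Rice formula [1]. It shows that the expected sum of $h$ over these vertices is
$$\int\!\!\int\mathbb E\Big[h\,|\det\mathsf J|\,\pi_N(-S^0)\prod_{k\text{ active}}\int_{W_{E_k'}}p\big(s-c_0(z,\omega^k)|\omega^k\big)\,ds\Big]\,d\boldsymbol\lambda\,dz.\tag{14}$$
Here $\mathsf J$ is the Jacobian of (8), $\pi_N$ is the density of $\sum_k\zeta^k$, and the active $\lambda^k$ range over $\operatorname{ri}E_k$. For nonsimple vertices, we take $h$ to be the indicator of a compact set of $z$.

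Dividing the first $m$ rows of $\mathsf J$ by $N$ and multiplying its last $j$ columns by $N$ gives a bounded matrix. So $|\det\mathsf J|\le CN^{m-j}$.

Given the active data, $S^0$ is a bounded term plus a sum of $N-r$ bounded iid vectors with mean $G(z)$. Lemma 2.1 and Hoeffding's inequality give
$$\mathbb E[\pi_N(-S^0)\mid\text{active data}]\le CN^{-m/2}e^{-N\|G(z)\|^2/C}.\tag{15}$$
This is exponentially small away from $M$, which settles the case where the support of $h$ misses $M$. By (13), its integral over $U$ is $O(N^{-m})$.

There are $O(N^r)$ choices of active scenarios and faces. Together they contribute
$$O(N^{r-j})=O(N^{n-(D-r)}).$$
A vertex is nonsimple exactly when $D>r$. This proves the first claim of (i).

For simple vertices, $r=n+j$. Use the variables $\theta_J$ and the scalar equations $\tau_{e_i}^Tc_{k_i}=0$. Then $|\det\mathsf J|=N^{m-j}|\det K|$, and each wall integral in (14) acquires the factor $\|\tau_{e_i}\|^{-1}$ of (5). There are $(1+o(1))N^r/(n!\,j!)$ choices of active scenarios.

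Substitute $y=y(x)+u/\sqrt N$. For fixed $(x,u)$, the entries $A$ and $g$ of the mark converge in probability to their true values at $(x,y(x))$. By the Lindeberg theorem, $S^0/\sqrt N$ is asymptotically Gaussian with mean $H(x)u$ and covariance $\Sigma(x)-\operatorname{Cov}\zeta$. Lemma 2.1 now gives
$$N^{m/2}\,\mathbb E[\pi_N(-S^0)\mid\text{active data}]\to\varphi_{\Sigma(x)}(H(x)u).$$
Since $N^{m/2}\pi_N$ is bounded, we may replace $A$ and $g$ by their limits inside the expectation.

By (13) and (15), the integrand is dominated by $Ce^{-\|u\|^2/C}$. Finally,
$$\int\varphi_{\Sigma(x)}(H(x)u)\,du=|\det H(x)|^{-1}.$$
We obtain (12), which proves (i).

**Step 2: a smoothed count.** In view of (i) and the nonnegativity of $X_N(h)$, part (ii) will follow if we show that
$$\mathbb P\Big\{X_N(h)<\int h\,d\nu-\gamma\Big\}\to0\quad\text{for every }\gamma>0.\tag{16}$$
For this lower bound, we may suppose that $h$ is supported in a compact set of marks with one value of $j$ and with $\det K\ne0$. On that set $\|K^{-1}\|$ is bounded and $\theta_J$ stays away from the boundary of $(0,1)^j$. Put $r=n+j$.

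Choose continuous functions $0\le\chi_e\le1$ with compact support in $O_e$. Let $\mu_z^\chi$ be the measure (5) with the factor $\chi_e(s)$ inserted. Let $\iota(x)$ be the integrand of the outer integral in (12) at $z=(x,y(x))$, with $\mu_z^\chi$ in place of $\mu_z$. By the choice of the $\chi_e$, the number
$$\bar\iota:=\int\iota(x)\,|\det H(x)|^{-1}dx$$
can be made arbitrarily close to $\int h\,d\nu$.

A *label* consists of distinct indices $k_1,\dots,k_r$, edges $e_1,\dots,e_r$, and $\theta_I\in\{0,1\}^n$. For a label and a point $(z,\theta_J)$, put $\lambda^{k_i}=v_{e_i}+\theta_i\tau_{e_i}$, and put $\lambda^k=\lambda(c_k(z))$ for all other $k$. Define $\Psi=(\Psi_0,\Psi_1,\dots,\Psi_r)$ by
$$\Psi_0:=\sum_k(F_k(z)+B_k(z)\lambda^k),\qquad\Psi_i:=N\tau_{e_i}^Tc_{k_i}(z).$$
Let $\phi$ be a continuous probability density supported in $[-\delta,\delta]$. Set
$$Y(z):=\frac1{n!\,j!}\sum_{\text{labels}}\int h\,|\det K|\;\phi^{\otimes m}(\Psi_0)\prod_{i=1}^r\phi(\Psi_i)\chi_{e_i}(c_{k_i}(z))\,d\theta_J,$$
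where $h$ and $K$ are evaluated with $A=A(z)$ and $g=g(z)$. For $R>0$, define
$$L_N(x):=N^m\!\!\int_{\|y-y(x)\|\le R/\sqrt N}\!\!Y(x,y)\,dy,\qquad\widetilde X_N:=\int_{\{\iota>0\}}L_N(x)\,dx.$$

**Step 3: comparison with the true count.** Put $\ell:=2\sqrt{m+r}\,\sup\|K^{-1}\|$, the supremum being over the support of $h$. Let $\ell'$ be twice the product of $\ell$ and a local Lipschitz bound for $c_0$. Call a label *crowded* at $z$ if some scenario outside the label has
$$\operatorname{dist}(c_k(z),\mathcal W)\le\ell'\delta/N.$$
Let $\widetilde X_N^c$ be the contribution of crowded labels to $\widetilde X_N$.

Integrating out the $\zeta^k$ bounds $\phi^{\otimes m}(\Psi_0)$ by $CN^{-m/2}$. Each factor $\phi(\Psi_i)$ has mean at most $C/N$. By (4), crowding has probability at most $C\delta$. Hence
$$\mathbb E\widetilde X_N^c\le CR^m\delta,\tag{17}$$
with $C$ independent of $R$ and $\delta$.

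Consider an uncrowded label and a point with nonzero integrand. Use the coordinates $(Nz,\theta_J)$. On the ball of radius $2\ell\delta$ around this point, the multipliers outside the label are constant. By Proposition 3.2, $\nabla\Psi=K+o(1)$ on this ball, where the $o(1)$ is uniform and tends to zero w.p.1.

At the center, $\|\Psi\|\le\sqrt{m+r}\,\delta$. So, for large $N$, the contraction principle shows that $\Psi$ is injective on the ball and has a zero within distance $\ell\delta$ of the center. If $\delta$ is small and $N$ is large, this zero has $\theta_J\in(0,1)^j$ and $c_{k_i}\in O_{e_i}$. It is therefore a simple vertex with the given label. Assign the point to this vertex.

For a given label, the points assigned to a vertex with mark $w$ lie within $\ell\delta$ of it and have the same inactive multipliers. On this set $\Psi$ is injective, with Jacobian determinant $(1+o(1))|\det K|$ in absolute value. Changing variables to $\Psi$ shows that the integral over this set, in the coordinates $(Nz,\theta_J)$, is at most
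$$(1+o(1))\big(h(w)+\varpi(C\delta)\big).$$
Here $\varpi$ is the modulus of continuity of $h$.

Each vertex has $n!\,j!$ labels, and $d(Nz)=N^{n+m}dz$. Therefore, w.p.1,
$$\widetilde X_N-\widetilde X_N^c\le(1+o(1))\big(X_N(h)+\varpi(C\delta)X_N(1_U)\big).\tag{18}$$
By Step 1, $\mathbb EX_N(1_U)$ is bounded.

**Step 4: moments of the smoothed count.** In this step constants may depend on $\delta$ and $R$. Let
$$z=(x,y(x)),\qquad z_N=(x,y(x)+u_N/\sqrt N),\qquad u_N\to u.$$
For continuous $\psi$, the continuity of $p$ gives
$$N\sum_e\mathbb E\big[\phi(N\tau_e^Tc(z_N,\xi))\,\chi_e(c(z_N,\xi))\,\psi(a,b)\big]\to\int\psi\,d\mu_z^\chi.\tag{19}$$
The vector $\Gamma(z)$ is nonlattice because of $\zeta$. Condition on the scenarios in a label, apply Lemma 2.2 to the others, and then use (19). This yields
$$N^{m/2}\,\mathbb EY(z_N)\to\iota(x)\,\varphi_{\Sigma(x)}(H(x)u).$$
The left side is uniformly bounded, by the estimates used for (17). Thus $\mathbb E\widetilde X_N\to\bar\iota_R$, where $\bar\iota_R$ does not depend on $\delta$ and increases to $\bar\iota$ as $R\to\infty$.

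Next let $z'$ and $z_N'$ be defined in the same way from $x'$ and $u_N'\to u'$. Suppose that $(z,z')$ satisfies the conditions of Assumption 3.7. Then $(\Gamma(z),\Gamma(z'))$ is nonlattice. Indeed, at a frequency $(t,t')$ with $t+t'\ne0$ this follows from the density of $\zeta$, and for $t'=-t\ne0$ it is Assumption 3.7(b). Let $\Sigma(x,x')$ be the covariance of this vector.

Expand $Y(z_N)Y(z_N')$ over pairs of labels, and apply Lemma 2.2 in $\mathbb R^{2m}$ to the scenarios that belong to neither label. Pairs with disjoint index sets are evaluated by (19). For a scenario shared by the two labels, we claim that
$$N\,\mathbb P\big\{|\tau_e^Tc(z_N,\xi)|\le\delta/N,\ |\tau_{e'}^Tc(z_N',\xi)|\le\delta/N\big\}\to0.\tag{20}$$
If $\tau_e$ and $\tau_{e'}$ are not parallel, the probability is $O(N^{-2})$. If they are parallel, the event forces
$$|\tau_e^T(c_0(z_N,\omega)-c_0(z_N',\omega))|\le C/N.$$
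The probability of this condition on $\omega$ tends to zero by Assumption 3.7(a), and (4) gives (20).

There are $O(N^{2r-s})$ pairs of labels sharing $s$ indices. The required conditions on their scenarios have probability $o(N^{-(2r-s)})$ when $s\ge1$. These pairs are negligible, and so
$$N^m\,\mathbb E[Y(z_N)Y(z_N')]\to\iota(x)\iota(x')\,\varphi_{\Sigma(x,x')}\big(H(x)u,H(x')u'\big).$$
This holds for all convergent sequences $(u_N,u_N')$, and hence uniformly on compact sets of $(u,u')$. The Gaussian density has total mass one. Thus, for almost every $(x,x')$ in $\{\iota>0\}^2$,
$$\lim_N\mathbb E[L_N(x)L_N(x')]\le\frac{\iota(x)\iota(x')}{|\det H(x)|\,|\det H(x')|}.\tag{21}$$

To integrate (21), we need a uniform bound. Let $S(z):=\sum_k(F_k(z)+B_k(z)\lambda(c_k(z)))$. Let $n(z)$ be the number of $k$ for which $c_k(z)$ lies within $C/N$ of $\mathcal W$. Then
$$Y(z)\le C\,n(z)^r\,1\{\|S(z)\|\le C\},$$
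and all moments of the binomial variable $n(z)$ are bounded by (4).

Take $z=(x,y)$ and $z'=(x,y')$. The difference $S(z)-S(z')$ does not involve the $\zeta^k$. Integrating out the $\zeta^k$ and applying the Cauchy–Schwarz inequality, we get
$$\mathbb E[Y(z)Y(z')]\le CN^{-m/2}\,\mathbb P\{\|S(z)-S(z')\|\le C\}^{1/2}.$$
The summands of $S(z)-S(z')$ are bounded and iid. Their mean has norm at least $\|y-y'\|/C$ by (13), and their second moment is at most $C\|y-y'\|$ by (4). Bernstein's inequality bounds the last probability by $Ce^{-N\|y-y'\|/C}$. Consequently
$$\mathbb EL_N(x)^2\le CN^{2m}\cdot N^{-m/2}\cdot N^{-m/2}\cdot N^{-m}=C.$$

By the Cauchy–Schwarz inequality and dominated convergence, (21) now gives $\limsup\mathbb E\widetilde X_N^2\le\bar\iota^{\,2}$. Hence
$$\limsup_N\mathbb E(\widetilde X_N-\bar\iota)^2\le2\bar\iota(\bar\iota-\bar\iota_R).\tag{22}$$
Choose first the $\chi_e$, then $R$ large, and then $\delta$ small. Estimates (17), (18) and (22) give (16). □

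We now specialize to minimizers. For kinks $(a_i,b_i)_{i\le d}$ with linearly independent $a_i$, define $\alpha$ by $g(z)+\sum\alpha_ia_i=0$. Let $V$ be the volume of the set of $s\in\mathbb R^m$ for which $P_s$ is nonempty and (11) holds. With $A=A(z)$ and $g=g(z)$, put
$$\rho_0(z):=\sum_{j=0}^{m-1}\frac1{n!\,j!}\int|\det K|\;1\{\alpha_i\beta_i>0\text{ for all }i\in I\}\,d\mu_z^{n+j},$$
$$\rho(z):=\rho_0(z)+\frac1{d!}\int|\det(a_1,\dots,a_d)|\;V\,d\mu_z^d.\tag{23}$$
A *region* is an open set $U$ with compact closure in $Z$ and $\sigma(M\cap\partial U)=0$. Let $\mathcal M_N(U)$ be the number of sharp local minimizers of (2) in $U$.

**Theorem 4.2** (Number of sharp local minimizers) *Under Assumptions 3.1 and 3.6, for every region $U$,*
$$N^{-n}\,\mathbb E\mathcal M_N(U)\to\int_{U\cap M}\rho\,d\sigma.$$
*If Assumption 3.7 also holds, then*
$$\mathbb E\Big|N^{-n}\mathcal M_N(U)-\int_{U\cap M}\rho\,d\sigma\Big|\to0.$$

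*Proof* Irregular marks form a closed set. This set is $\nu$-null. Indeed, (R1) and (R2) hold almost everywhere by Assumption 3.6 and the factor $|\det K|$ in (12). Condition (R3) holds almost everywhere because $s$ has a density under $d\theta_J$.

Define $h_*$ to be $1$ on minimizing marks with $j<m$, the reciprocal of the number of extreme points of $P_s$ on minimizing marks with $j=m$, and $0$ elsewhere. It is locally constant on regular marks.

By Proposition 3.5, the difference $|\mathcal M_N(U)-N^nX_N(1_Uh_*)|$ is at most the number of vertices over $U$ that are nonsimple or have irregular marks. By Theorem 4.1(i), this number has mean $o(N^n)$. It remains to apply Theorem 4.1 to $1_Uh_*$ and compute its integral.

For $j<m$, exactly one choice of $\theta_I$ is minimizing if $\alpha_i\beta_i>0$ for all $i\in I$, and none is otherwise. This gives $\rho_0$.

For $j=m$, use the symmetry of $\mu_z^d$ to replace the factor $1/(n!\,m!)$ by $1/d!$ times a sum over all $m$-element subsets $J\subset\{1,\dots,d\}$. For fixed $J$ and $\theta_I$, substitute $s=\sum\theta_ib_i$, so that $ds=|\det(b_i)_{i\in J}|\,d\theta_J$. Almost every $s$ is covered once for each extreme point of $P_s$. This multiplicity cancels the weight in $h_*$ and gives the second term of (23). □

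To describe where the minimizers lie, let $\mathcal R$ be the set of $z\in M$ with the following property. There are $\eta\in\mathbb R^m$, finitely many kinks $(a_i,b_i)\in\operatorname{supp}\mu_z$ with $b_i^T\eta\ne0$, and weights $t_i>0$, such that
$$g(z)+\Big(A(z)+\sum_it_ib_ia_i^T\Big)^T\eta=0,\qquad\ker A(z)\cap\bigcap_ia_i^\perp=\{0\}.\tag{24}$$
The first equation is the stationarity condition (7), with $\mu_z$ replaced by an arbitrary finite positive combination of kinks from its support.

**Theorem 4.3** (Location of the minimizers) *Under Assumptions 3.1 and 3.6, $\rho=0$ almost everywhere on $M\setminus\mathcal R$. Every point of $\mathcal R$ has a neighborhood in $M$ on which $\rho>0$ almost everywhere.*

The proof is in the Appendix. The theorem says that the location of the sharp minimizers is governed by which kinks can occur, regardless of how frequently they occur.

**Corollary 4.4** *Suppose that Assumptions 3.1, 3.6 and 3.7 hold.*

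(i) *If a region $U$ meets $\mathcal R$, there is $\kappa>0$ such that $\mathbb P\{\mathcal M_N(U)\ge\kappa N^n\}\to1$. W.p.1, every point of $\mathcal R$ is a cluster point of sharp local minimizers of (2).*

(ii) *Let $z$ be stationary for (1), with $g(z)\ne0$. Suppose that no $u\ne0$ satisfies both $A(z)u=0$ and $a^Tu=0$ for $\mu_z$-almost every kink. Then $z\in\mathcal R$. This applies even if $z$ is a strict local maximizer.*

(iii) *Suppose that the stationary set of (1) is $\sigma$-null and that a region $U$ meets $\mathcal R$. For any $r_N\to0$, the proportion of sharp local minimizers in $U$ that lie within $r_N$ of the stationary set tends to zero in probability.*

*Proof* Part (i). The first claim follows from Theorems 4.2 and 4.3. Take a countable base of regions, and list those that meet $\mathcal R$. Choose $N_1<N_2<\cdots$ so that, with probability at least $1-2^{-l}$, each of the first $l$ listed regions contains a sharp local minimizer at sample size $N_l$. Apply the Borel–Cantelli lemma.

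Part (ii). The multiplier $\eta$ in (7) is nonzero, so $b^T\eta\neq0$ for $\mu_z$-almost every kink. The mean of a bounded random vector lies in the convex hull of any set that carries its law. Hence $\int(ba^T,aa^T)\,d\mu_z$ is a finite positive combination of values of the integrand at kinks in $\operatorname{supp}\mu_z$ with $b^T\eta\ne0$. These kinks and weights satisfy (24).

Part (iii). The stationary set is closed in $Z$. Apply Theorem 4.2 to $U$ and to the parts of $U$ within small fixed distances of this set. □

*Example 4.5* A supplier sets prices $x$ for $n$ products and maximizes revenue, so $f=-x^Ty$. A retailer chooses orders $y$ to minimize
$$\mathbb E\big[(x+\zeta)^Ty+\max\{\varepsilon-T^Ty,0\}\big].$$
The yield vector $T$ is uniform on $[0,1]^n$. The demand $\varepsilon$ is independent of $T$ and has a compactly supported Lipschitz density equal to $p_0>0$ on $[0,n]$. The cost noise $\zeta$ is as in Assumption 3.1. Take $m=n$, $Z=(0,1)^{2n}$ and $\Lambda=[0,1]$.

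The manifold $M$ is given by
$$x=\mathbb P\{\varepsilon>0\}\,\mathbb ET-p_0\,\mathbb E[TT^T]\,y,\qquad y\in(0,1)^n,$$
and $d\sigma=dy$. On $M$, the objective is a strictly convex quadratic function of $y$. So (1) has at most one stationary point.

Here $A=(I_n,0)$, where $I_n$ is the identity matrix, and the kinks are $a=(0,-T)$, $b=-T$. Only $j=0$ contributes to (23), and (9) gives $\eta=y$ and $x=-\sum\alpha_iT_i$. All our assumptions hold; see Remark 3.8. With iid copies $T_i$ of $T$,
$$\rho=\frac{p_0^n}{n!}\,\mathbb E\big[\,|\det(T_1,\dots,T_n)|\;1\{x\in\operatorname{cone}(T_1,\dots,T_n)\}\big].$$
This is positive everywhere on $M$. Thus, w.p.1, *every* feasible point of the true problem is a cluster point of sharp local minimizers of the SAA problem.

## 5 Complementarity Case

Let $\Lambda=[0,1]^q$. Problem (2) is then commonly solved as the program with complementarity constraints
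$$\begin{aligned}\min\ &f_N(z)\\ \text{s.t. }&\sum_k(F_k(z)+B_k(z)\lambda^k)=0,\qquad c_k(z)=s_+^k-s_-^k,\\ &0\le\lambda^k\perp s_-^k\ge0,\qquad0\le\mathbf 1-\lambda^k\perp s_+^k\ge0\qquad(k\le N).\end{aligned}\tag{25}$$
Its feasible points correspond to lifted points, and $D-j$ is the number of biactive complementarity pairs. Proposition 3.3 says that (25) satisfies the MPEC linear independence constraint qualification w.p.1. At a vertex, the gradients of the active constraints form a basis, so there are unique multipliers. We choose their signs so that nonnegativity on the biactive pairs means strong stationarity.

A vertex is *C-stationary* if the two multipliers of each biactive pair have a nonnegative product [12]. It is *M-stationary* if, for each such pair, both multipliers are positive or their product is zero. It is *nondegenerate* if all biactive multipliers are nonzero. The *index* of a nondegenerate C-stationary vertex is the number of pairs with two negative multipliers [8]. Such a vertex is M-stationary exactly when its index is zero.

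Reformulations such as (25) can also have artificial local minimizers when lower level multipliers are not unique [6]. Call $z$ a *flat trap* if exactly $d$ entries of the vectors $c_k(z)$ vanish, and some lifted point over $z$ has the corresponding entries of $\boldsymbol\lambda$ in $(0,1)$. Near that lifted point, these $d$ entries of the $c_k$ vanish on the feasible set of (25). By Proposition 3.3 their gradients are independent, so $z$ is locally constant on that set. The lifted point is therefore a local minimizer of (25) *for every objective that depends only on $z$*.

**Theorem 5.1** *Let $\Lambda=[0,1]^q$, let $U$ be a region, and suppose that Assumptions 3.1, 3.6 and 3.7 hold.*

(i) *For $0\le i\le n$, the number of nondegenerate C-stationary vertices of index $i$ over $U$, divided by $N^n$, converges in $L^1$ to*
$$\binom ni\int_{U\cap M}\rho_0\,d\sigma.$$
*If this integral is positive, the proportion of M-stationary vertices among all nondegenerate C-stationary vertices over $U$ tends to $2^{-n}$ in probability.*

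(ii) *The number of flat traps in $U$, divided by $N^n$, converges in $L^1$ to*
$$\frac1{d!}\int_{U\cap M}\int|\det(a_1,\dots,a_d)|\,\operatorname{vol}\Big(\sum_{i=1}^d[0,b_i]\Big)\,d\mu_z^d\,d\sigma(z).$$

*Proof* As in the proof of Theorem 4.2, nonsimple vertices and irregular marks are negligible.

Part (i). By (10), the multipliers of the biactive pair $l\in I$ are positive multiples of $(1-2\theta_l)\beta_l$ and $(1-2\theta_l)\alpha_l$. Vertices with $j=m$ are degenerate, because $\eta=0$. For $j<m$, a vertex is nondegenerate and C-stationary exactly when $\alpha_l\beta_l>0$ for all $l\in I$.

Under $\nu$, neither this condition nor $|\det K|$ depends on $\theta_I$. Of the $2^n$ choices of $\theta_I$, exactly $\binom ni$ give index $i$. Apply Theorem 4.1.

Part (ii). At a flat trap $D=d$. An extreme multiplier has $j\le m$, and $D-j\le n$ forces $j=m$. So it is a vertex. Conversely, from a simple vertex with $j=m$ we can move $\theta_I$ slightly into $(0,1)^n$ and adjust $\theta_J$, keeping $z$ fixed. So it lies over a flat trap.

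Give each regular mark with $j=m$ the reciprocal of the number of extreme points of $P_s$ as its weight, and apply Theorem 4.1. The substitution used for Theorem 4.2 now gives the volume of $\{s:P_s\ne\emptyset\}=\sum_i[0,b_i]$. □

## Appendix

### Proof of Lemma 2.2

We follow the Fourier argument in [4, Chapter 10]. It suffices to treat an arbitrary bounded sequence $s=s_N$. Let $k$ be a continuous integrable function whose Fourier transform $\hat k$ has compact support. Let $\psi_N$ be the characteristic function of $V_N$. By Fourier inversion,
$$N^{l/2}\,\mathbb Ek(S_N+s_N)=(2\pi)^{-l}\int\hat k(t/\sqrt N)\,e^{it^Ts_N/\sqrt N}\,\psi_N(t/\sqrt N)^{N-r}\,dt.$$
The integrand tends pointwise to $\hat k(0)\exp(it^Tv-t^T\Sigma t/2)$.

For large $N$, we have $|\psi_N(t)|\le e^{-\|t\|^2/C}$ on the support of $\hat k$. Near zero this follows from Taylor's formula and the nonsingularity of $\Sigma$. Away from zero it follows from locally uniform convergence and the nonlattice condition. By dominated convergence, the limit is $\varphi_\Sigma(v)\int k$.

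Now choose such a $k$ that is strictly positive. One example is a product over the coordinates of sums of two Fejér kernels without common zeros. Apply the limit just obtained to $k(s)e^{it^Ts}$, for every $t$. By Lévy's continuity theorem, the finite measures $N^{l/2}k(s)\,\mathbb P\{S_N+s_N\in ds\}$ converge weakly to $\varphi_\Sigma(v)k(s)\,ds$. Integrating the bounded continuous function $\psi/k$ completes the proof. □

### Proof of Theorem 4.3

**Step 1: if $\rho(z)>0$ and Assumption 3.6(c) holds at $z$, then $z\in\mathcal R$.** Some tuple of kinks in $\operatorname{supp}\mu_z$ satisfies (R1) and (R2) and has a positive integrand in (23). The rank condition in (24) follows from $\det K\neq0$. It remains to find $\eta'$ and $\alpha'$ with
$$g+A^T\eta'+\sum_i\alpha_i'a_i=0,\qquad\alpha_i'\,b_i^T\eta'>0\ \text{ for all }i,\tag{26}$$
because we can then take $t_i=\alpha_i'/(b_i^T\eta')$.

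If $j<m$, replace the last equations in (9) by $b_i^T\eta'=\gamma\alpha_i'$ for $i\in J$. For small $\gamma>0$, the new system has a solution close to $(\eta,\alpha)$. This solution satisfies (26).

If $j=m$, then $V>0$. Suppose that $\sum\dot\theta_ib_i=0$ for some nonzero $\dot\theta$ with $\alpha_i\dot\theta_i\ge0$ for all $i$. Starting from a point of a nonempty $P_s$ and moving as far as possible in the direction $\dot\theta$, we reach a point that violates (11). This would give $V=0$, so no such $\dot\theta$ exists. By Gordan's theorem, there is $\eta_0$ with $\alpha_ib_i^T\eta_0>0$ for all $i$. Take $\eta'=\gamma\eta_0$ with $\gamma>0$ small, and solve the first equation of (26) for $\alpha'$.

**Step 2: an auxiliary problem.** Let $z^*\in\mathcal R$, with data as in (24). The integrands in (23) do not change when a kink $(a,b)$ is replaced by $(-a,-b)$. We may therefore symmetrize every $\mu_z$ and assume that $b_i^T\eta>0$ for all $i$.

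As in Corollary 4.4(ii), we can write $\int ba^Td\mu_{z^*}$ as a finite positive combination of kinks in the support with $b^T\eta>0$. Append these kinks to the list, with weights $t_i=0$. Let $r$ be the length of the new list.

For parameters $(s,l)\in\mathbb R^m\times\mathbb R^r$, consider
$$\min_{u,\theta}\ g^Tu\quad\text{s.t.}\quad Au+\sum_i\theta_ib_i=s,\qquad0\le\theta_i\perp l_i-a_i^Tu\ge0.\tag{27}$$
With the data at $z^*$, this problem has two properties.

First, for $(s,l)=0$, every feasible point satisfies, by (24),
$$g^Tu=\sum_i(b_i^T\eta)\big(\theta_i+t_i|a_i^Tu|\big).$$
By the rank condition, this is positive unless $(u,\theta)=0$. It follows that (27) has compact sublevel sets for every $(s,l)$.

Second, by (6) and NNAMCQ, the matrix $A+\sum t_i'b_ia_i^T$ is surjective for some $t'\ge0$. Choose a nonzero $m\times m$ minor, and mark the restriction to its columns by a bar. This minor is multi-affine in $t'$. The coefficient of $\prod_{i\in J}t_i'$ is
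$$\pm\det\begin{pmatrix}\bar A&(b_i)_{i\in J}\\ (\bar a_i^T)_{i\in J}&0\end{pmatrix}.$$
So for some index set $J$, the map
$$(u,\theta_J)\mapsto\Big(Au+\sum_{i\in J}\theta_ib_i,\ (a_i^Tu)_{i\in J}\Big)$$
is surjective. Take $\theta_J>0$, and take $\theta_i=0$ and $l_i>a_i^Tu$ for $i\notin J$. This shows that (27) is feasible for a nonempty open cone of parameters.

Both properties persist under small changes of $A$, $g$ and the kinks. For the first, this follows from compactness of the unit sphere. For the second, it follows because surjectivity is an open condition. By weak continuity of $\mu_z$, for each $z\in M$ near $z^*$ both properties hold, with $A(z)$ and $g(z)$, on a set of $r$-tuples of positive $\mu_z^r$-measure.

**Step 3: positivity of $\rho$.** Take such a $z$ at which Assumption 3.6(c) holds. Take a tuple in the above set with $b_i^T\eta>0$ for all $i$, and such that every ordered subtuple with $\det K\neq0$ satisfies (R1) and (R2). The last condition excludes only a null set. We show that some subtuple has a positive integrand in (23). This implies $\rho(z)>0$, since otherwise all these integrands would vanish for almost every $r$-tuple.

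For a feasible point of (27), let
$$J:=\{i:\theta_i>0\},\qquad I:=\{i:\theta_i=0=l_i-a_i^Tu\}.$$
Choose $(s,l)$ in the open cone and outside finitely many proper subspaces. We can do this so that, at every feasible point, the map
$$(u,\theta_J)\mapsto\Big(Au+\sum_{i\in J}\theta_ib_i,\ (a_i^Tu)_{i\in I\cup J}\Big)$$
is surjective. In particular, $|I|\le n$ at every feasible point.

Take an extreme point $(u,\theta)$ of the convex hull of the compact solution set of (27). If $|I|<n$, the point lies in the interior of a feasible segment. By optimality, the linear objective is constant on that segment, contradicting extremality. Hence $|I|=n$, and the matrix $K$ of the subtuple indexed by $I\cup J$ is invertible.

If $j=|J|<m$, optimality and (10) give $\alpha_i,\beta_i\ge0$ for $i\in I$, as in Proposition 3.5. By (R2) these numbers are positive. So the integrand of $\rho_0$ is positive.

If $j=m$, put $s':=s-Au$ and consider the polyhedron
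$$\Big\{\theta'\ge0:\sum_{i\in I\cup J}\theta_i'b_i=s'\Big\}.$$
It is bounded, because $b_i^T\eta>0$. After scaling $(s,l)$ down, it lies in $[0,1)^d$ and so equals $P_{s'}$. Every point of it is optimal for (27), together with the same $u$.

Each extreme point of $P_{s'}$ has exactly $n$ zero coordinates. Optimality and (R2) give $\alpha_i>0$ for those coordinates. Thus (11) and (R3) hold at $s'$, and they continue to hold near $s'$. Therefore $V>0$, which completes the proof. □
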